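\documentclass[11pt]{article}

\usepackage{enumerate}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{hyperref}

\def\bbC{\mathbb{C}}
\def\bbZ{\mathbb{Z}}
\def\cR{{\cal R}}
\def\cX{{\cal X}}
\newcommand\STM[2]{{\rm St}(#1,#2)}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\dn}{dn}
\DeclareMathOperator{\F}{F}
\DeclareMathOperator{\HH}{H}
\DeclareMathOperator{\T}{T}
\DeclareMathOperator{\UI}{ui}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\allowdisplaybreaks
\numberwithin{equation}{section}

\title{Sharp Error Bounds for Extracting the Orthonormal Polar Factor from a Subspace}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
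Let $B$ have full column rank and condition number at most $\kappa$. Maximizing $\Re(\tr(P^{\HH}B))$ over the
orthonormal bases $P$ of a subspace gives an approximation to the orthonormal polar factor $P_*$ of $B$.
We study the best dimension-free constant $\gamma$ in $\|P-P_*\|\le\gamma\|\sin\Theta\|$, where $\Theta$ holds the canonical angles
between the subspace and the column space of $B$. For the Frobenius norm,
$\gamma^2-(4/\pi^2)\ln\kappa$ lies between $1$ and $3.26$. As $\kappa\to\infty$, $\gamma$ is asymptotic to
$(c_p\ln\kappa)^{1/p}$ for the Schatten $p$-norm with $1\le p<\infty$, and to $(c\ln\ln\kappa)^{1/2}$ for the spectral norm,
with explicit $c_p$ and $c$. When at most $r$ angles are nonzero, the singular values of $P-P_*$ lie below a hyperbolic secant,
and this bound is optimal up to a shift of $3r$ in the index.
\end{abstract}

\section{Introduction}\label{sec:intro}
Let $B\in\bbC^{n\times k}$ have rank $k$, polar decomposition $B=P_*\Lambda$, and condition number
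$\kappa(B)=\|B\|_2/\sigma_{\min}(B)\le\kappa$. The polar factor $P_*$ is the maximizer of $\Re(\tr(P^{\HH}B))$ over all $P$ with
orthonormal columns. If the maximization is restricted to the bases of a given $k$-dimensional subspace, then the maximizers are the
bases with $P^{\HH}B\succeq 0$. They are the approximations considered in \cite[Theorem~4.1(b) and Corollary~4.1]{li:2026}, and
the same normalization is used in algorithms for optimization on Stiefel manifolds \cite{li:2023,teli:2023}.
No basis of the subspace can be closer to $P_*$ than $\|\sin\Theta\|$, where $\Theta$ is the diagonal matrix of the canonical angles between
the subspace and the column space of $B$. We ask how much further away the trace maximizer can be.

For real matrices with $P^{\T}B\succ0$, a special case of a theorem of Teng and Li \cite[Theorem~3.1]{teli:2023} is
\begin{equation}\label{eq:TL}
\|P-P_*\|_{\UI}\le\sqrt2\left(1+\frac{2\|B\|_2}{\sigma_{\min}(B)+\sigma_{\min}(P^{\T}B)}\right)\|\sin\Theta\|_{\UI}
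\end{equation}
for every unitarily invariant norm. The factor in parentheses exceeds $\kappa(B)$, and it reappears in the bounds
of \cite{li:2026}, which are stated in terms of the trace error $\eta=\tr(\Lambda)-\Re(\tr(P^{\HH}B))$.
For the Frobenius norm, the constant in \eqref{eq:TL} is easily lowered to $\sqrt{2\kappa}$: use the identity
$2\eta=\|(P-P_*)\Lambda^{1/2}\|_{\F}^2$ and compare $P$ with the basis nearest to $P_*$. The multiplicative perturbation theory of
\cite{li:1997} leads to bounds that are free of $\kappa$, but they blow up as the largest angle approaches $\pi/2$.

We will show that the true dependence on $\kappa$ is logarithmic. For all dimensions and all angles,
\begin{equation}\label{eq:intro}
\|P-P_*\|_{\F}^2\le\Big(\frac4{\pi^2}\ln\kappa+3.26\Big)\|\sin\Theta\|_{\F}^2,
\end{equation}
and for no $\kappa>1$ can $3.26$ be replaced by a number below $1$. At $\kappa=10^{16}$, for example, \eqref{eq:intro} gives
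$\|P-P_*\|_{\F}\le4.3\|\sin\Theta\|_{\F}$. We also find the leading term of the best dimension-free constant, as $\kappa\to\infty$,
for each Schatten norm. It is $\frac1\pi\ln\kappa$ for the trace norm, which is asymptotically the worst of all unitarily
invariant norms, and $(0.230\ldots\ln\ln\kappa)^{1/2}$ for the spectral norm. The results for the Schatten $p$-norms with $p<\infty$ come from
an analysis of the individual singular values. If at most $r$ angles are nonzero, then
$$
\sigma_{(j+3)r}(P-P_*)\le2\sech\frac{\pi^2j}{\ln(4\kappa)}\quad\mbox{for $j\ge0$ with $(j+3)r\le k$}.
$$
Theorem~\ref{thm:sech} gives a slightly stronger form of this bound, together with examples that attain it up to a shift of $3r$ in the index.

Several earlier ideas are related to ours. Beckermann and Townsend \cite{beto:2017} bound the singular values of solutions to Sylvester
equations with low-rank right-hand sides by Zolotarev numbers. Shmueli, Drineas, and Avron \cite{shda:2022} apply these bounds to
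updates of matrix square roots, with the downdating of a polar decomposition as an application. That technique explains why the
decay is geometric, but it does not yield the hyperbolic secant, on which our leading constants depend. The hyperbolic secant is familiar as a
limiting eigenvalue distribution for Hankel matrices \cite{wido:1966} and for smoothed differences of spectral projections under
the assumptions of scattering theory \cite{push:2014}. Here it is a worst-case bound for finite matrices.
The Hadamard multiplier that we use for small angles, and its connection with Hilbert's matrix, are well known from work on the
matrix absolute value \cite{davi:1988,math:1993}, where a double logarithm has also been found \cite{alpe:2011}.

Section~\ref{sec:aligned} reduces the problem to one about a Lyapunov equation. Section~\ref{sec:sv} treats the singular values of
the error, section~\ref{sec:frob} its Frobenius norm, and section~\ref{sec:ui} the other norms and trial subspaces of larger dimension.
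Section~\ref{sec:conclu} contains some closing remarks.

{\bf Notation.}
We write $\STM{k}{n}=\{P\in\bbC^{n\times k}:P^{\HH}P=I_k\}$, $\cR(X)$ for the column space of $X$, and $\iota=\sqrt{-1}$.
The symbols $\succeq$ and $\succ$ refer to the usual order on Hermitian matrices. Singular values are ordered as
$\sigma_1(X)\ge\sigma_2(X)\ge\cdots$. A unitarily invariant norm $\|\cdot\|_{\UI}$ is a symmetric gauge function of the $k$
singular values, and is applied to all matrices with $k$ columns and at least $k$ rows. The Schatten $p$-norm is $\|\cdot\|_{(p)}$, so that
$\|\cdot\|_{(2)}=\|\cdot\|_{\F}$ is the Frobenius norm and $\|\cdot\|_{(\infty)}=\|\cdot\|_2$ is the spectral norm. Throughout, $\kappa>1$.

\section{Aligned bases of subspaces}\label{sec:aligned}
Let $B=P_*\Lambda$ have rank $k$. We say that $P\in\STM{k}{n}$ is {\em aligned\/} with $B$ if $P^{\HH}B\succeq0$.
The canonical angles $\theta_1\ge\cdots\ge\theta_k$ between $\cR(P)$ and $\cR(B)$ are the numbers in $[0,\pi/2]$ whose cosines
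are the singular values of $P^{\HH}P_*$, and $\Theta=\diag(\theta_1,\ldots,\theta_k)$. The constants to be determined are
\begin{equation}\label{eq:gamma}
\gamma_p(\kappa)=\sup\frac{\|P-P_*\|_{(p)}}{\|\sin\Theta\|_{(p)}},\qquad1\le p\le\infty,
\end{equation}
where the supremum is over all $n\ge k$, all $B\in\bbC^{n\times k}$ of rank $k$ with $\kappa(B)\le\kappa$, and all aligned $P$ with $\Theta\ne0$.
Restricting to real matrices does not change $\gamma_p(\kappa)$. Indeed, replacing each complex entry by its real $2\times2$
representation preserves alignment and repeats each singular value twice.

Given $0\prec\Lambda\in\bbC^{k\times k}$, we call $N\in\bbC^{k\times k}$ {\em admissible for $\Lambda$\/} if $\|N\|_2\le1$ and $N\Lambda\succeq0$.
We then set
$$
T(N)=I-N^{\HH}N,\qquad\Delta(N)=(2I-N-N^{\HH})^{1/2}.
$$

\begin{lemma}\label{lm:reduce}
\begin{enumerate}[{\rm (a)}]
\item If $P$ is aligned with $B=P_*\Lambda$, then $N=P^{\HH}P_*$ is admissible for $\Lambda$, the eigenvalues of $T(N)$ are
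      $\sin^2\theta_i$, and $P-P_*$ has the same singular values as $\Delta(N)$.
\item Every admissible pair $(N,\Lambda)$ arises in this way with $n=2k$.
\item The formula
      \begin{equation}\label{eq:cayley}
      N=\Lambda^{1/2}(I-H)(I+H)^{-1}\Lambda^{-1/2}
      \end{equation}
      is a bijection between the admissible $N$ and the Hermitian $H$ that satisfy
      \begin{equation}\label{eq:H}
      0\preceq H\preceq I,\qquad\Lambda H+H\Lambda\succeq0.
      \end{equation}
      Moreover, $\rank(T(N))=\rank(\Lambda H+H\Lambda)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item (a) follows from $N\Lambda=P^{\HH}B$ and $(P-P_*)^{\HH}(P-P_*)=2I-N-N^{\HH}$. For item (b), take
$$
B=\begin{bmatrix}\Lambda\\0\end{bmatrix},\qquad P=\begin{bmatrix}N^{\HH}\\(I-NN^{\HH})^{1/2}\end{bmatrix}.
$$
For item (c), let $S=\Lambda^{-1/2}N\Lambda^{1/2}$. Then $N\Lambda\succeq0$ if and only if $S\succeq0$. If $N$ is admissible, then also
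$S\preceq I$, because $S$ is similar to a contraction. The map $H\mapsto(I-H)(I+H)^{-1}$ is an involution of the set
$\{H:0\preceq H\preceq I\}$. Finally, with $Z=\Lambda^{1/2}H\Lambda^{-1/2}$, formula \eqref{eq:cayley} reads $N=(I-Z)(I+Z)^{-1}$, and so
$$
(I+Z)^{\HH}(I-N^{\HH}N)(I+Z)=2(Z+Z^{\HH})=2\Lambda^{-1/2}(\Lambda H+H\Lambda)\Lambda^{-1/2}.
$$
This shows that $\|N\|_2\le1$ is equivalent to $\Lambda H+H\Lambda\succeq0$, and it gives the equality of the ranks.
\end{proof}

An admissible $N$ has its eigenvalues in $[0,1]$, so it is unitary only if $N=I$.
After a scaling of $\Lambda$ and a simultaneous unitary similarity of $N$ and $\Lambda$, we may assume whenever convenient that
$\Lambda=\diag(\lambda_1,\ldots,\lambda_k)$ with $1\le\lambda_i\le\kappa$.

\section{Singular Values of the Error}\label{sec:sv}
Let $N$ be admissible, and let $z_1\ge\cdots\ge z_k$ be the eigenvalues of the matrix $H$ in \eqref{eq:cayley}. For $x>0$, define
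$$
\nu(x)=\#\{i:\sigma_i(\Delta(N))\ge2\sech x\},\qquad
\Phi(x)=\frac2\pi\sum_{i=1}^k\arctan(z_i\sinh x).
$$
We first show that the counting function $\nu$ is close to $\Phi$. The point of doing so is that $\Phi(x)$ is a concave function of $H$, while the constraints \eqref{eq:H}
are convex. The proof follows the argument of a perturbation determinant, as in the construction of Krein's spectral shift function.

\begin{lemma}\label{lm:count}
If $\rank(T(N))\le r$, then $|\nu(x)-\Phi(x)|\le r$ for all $x>0$.
\end{lemma}

\begin{proof}
Choose $\phi\in(0,\pi)$ with $\sin(\phi/2)=\sech x$, so that $\cot(\phi/2)=\sinh x$, and let
$$
X=N+N^{\HH}-2\cos\phi\,I=4\sech^2x\,I-\Delta(N)^2.
$$
Since $\nu$ is right continuous and $\Phi$ is continuous, we may exclude the finitely many $x$ for which $X$ is singular.
Then $\nu(x)$ is the number of negative eigenvalues of $X$.

If $Y$ is nonsingular and $(Y-Y^{\HH})/(2\iota)\succeq0$, then its eigenvalues have arguments in $[0,\pi]$. Let $\alpha(Y)$ be the sum
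of these arguments. It is continuous on the set of such $Y$, and it equals $\arg\det Y$ modulo $2\pi$. For $0\le s\le1$, let
$$
Y_s=s(N+N^{\HH})-2\cos\phi\,I+e^{\iota\phi}(I-s^2N^{\HH}N)
   =-e^{\iota\phi}(e^{-\iota\phi}I-sN^{\HH})(e^{-\iota\phi}I-sN).
$$
The first expression shows that $(Y_s-Y_s^{\HH})/(2\iota)\succeq0$. The eigenvalues of $N$ are $\mu_i=(1-z_i)/(1+z_i)\in[0,1]$, so the
second gives
$$
\det Y_s=\prod_{i=1}^k\Big[(1+s\mu_i)\sin\frac\phi2+\iota(1-s\mu_i)\cos\frac\phi2\Big]^2\ne0.
$$
Therefore
$$
\alpha(Y_s)=2\sum_{i=1}^k\arctan\Big(\frac{1-s\mu_i}{1+s\mu_i}\cot\frac\phi2\Big),
$$
because the two sides are continuous in $s$, agree modulo $2\pi$, and equal $k(\pi-\phi)$ at $s=0$. In particular, $\alpha(Y_1)=\pi\Phi(x)$.

Now write $T(N)=EE^{\HH}$ with $E\in\bbC^{k\times r}$, and let $\xi_1,\ldots,\xi_r$ be the eigenvalues of the Hermitian matrix $E^{\HH}X^{-1}E$.
The path $X+se^{\iota\phi}T(N)$, $0\le s\le1$, joins $X$ to $Y_1$ and has positive semidefinite imaginary part. Its determinant is
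$\det(X)\prod_{j=1}^r(1+se^{\iota\phi}\xi_j)$. Each factor moves along a segment that avoids $0$, so its argument changes by less than $\pi$.
Hence $|\alpha(Y_1)-\alpha(X)|\le r\pi$. Since $\alpha(X)=\pi\nu(x)$, the lemma follows.
\end{proof}

To bound $\Phi$, we expand the Cauchy kernel $1/(\lambda+\lambda')$ on $[1,\kappa]$ in cosines. Elliptic functions have been the standard
tool for this kernel since Zolotarev; see \cite{beto:2017,mous:2019}. Let $\sn$ and $\dn$ be the Jacobi functions with modulus
$\rho=(\kappa-1)/(\kappa+1)$, let $\rho'=\sqrt{1-\rho^2}$, and let $K$ and $K'$ be the complete elliptic integrals of the first kind with
moduli $\rho$ and $\rho'$. Define
$$
h=h(\kappa)=\pi K'/K.
$$
By Landen's transformation, $\pi^2/h$ is the value at $1/\kappa$ of the Gr\"otzsch modulus function. The standard bounds for that
function \cite[chapter~5]{anvv:1997} give
\begin{equation}\label{eq:h}
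\ln\kappa<\pi^2/h<\ln(4\kappa).
\end{equation}
Put $g_m=\sech(mh)$, $\chi_0(t)=1$, $\chi_m(t)=\sqrt2\cos(mt)$ for $m\ge1$, and
$$
G(t)=\sum_{m\in\bbZ}g_me^{\iota mt},\qquad
\Gamma(t,t')=\sum_{m\ge0}g_m\chi_m(t)\chi_m(t')=\frac{G(t-t')+G(t+t')}2.
$$

\begin{lemma}\label{lm:kernel}
For $t,t'\in[0,\pi]$, let $u=Kt/\pi$, $u'=Kt'/\pi$, and
$$
\lambda(t)=\frac{1+\rho\sn^2u}{1-\rho\sn^2u},\qquad w(t)=\sqrt{K/\pi}\,[1+\lambda(t)]\dn u>0.
$$
Then $\lambda$ maps $[0,\pi]$ onto $[1,\kappa]$, and
\begin{equation}\label{eq:kernel}
\Gamma(t,t')=\frac{2K}\pi\cdot\frac{\dn u\,\dn u'}{1-\rho^2\sn^2u\,\sn^2u'}=\frac{w(t)w(t')}{\lambda(t)+\lambda(t')}.
\end{equation}
\end{lemma}

\begin{proof}
On $[0,K]$, $\sn$ increases from $0$ to $1$, which gives the first claim. The Fourier series of $\dn$ \cite[\S22.11]{dlmf} is
$G(t)=(2K/\pi)\dn(Kt/\pi)$, and its addition theorem \cite[\S22.8]{dlmf} gives
$$
\dn(u-u')+\dn(u+u')=\frac{2\dn u\,\dn u'}{1-\rho^2\sn^2u\,\sn^2u'}.
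$$
This proves the first equality in \eqref{eq:kernel}. For the second, write $\lambda=\lambda(t)$ and $\lambda'=\lambda(t')$. From
$\rho\sn^2u=(\lambda-1)/(\lambda+1)$ we get $1-\rho^2\sn^2u\,\sn^2u'=2(\lambda+\lambda')/[(1+\lambda)(1+\lambda')]$.
\end{proof}

We will also need the identity
\begin{equation}\label{eq:int}
\int_0^\infty\arctan(\sinh x\sech y)\,dy=\frac{\pi x}2.
\end{equation}
To check it, note that
\begin{equation}\label{eq:split}
\frac{\sinh x\sech y}{1+\sinh^2x\sech^2y}=\frac{\tanh x}2\,[\sech(y-x)+\sech(y+x)].
\end{equation}
The integral of \eqref{eq:split} over $y>0$ is $\frac\pi2\tanh x$. Hence both sides of \eqref{eq:int} have derivative $\pi/2$ in $x$, and both vanish at $x=0$.

The next lemma is the main estimate of the paper.

\begin{lemma}\label{lm:Phi}
Let $N$ be admissible for $\Lambda$, with $\kappa(\Lambda)\le\kappa$ and $\rank(T(N))\le r$. Then, for $x>0$,
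\begin{equation}\label{eq:Phi}
\Phi(x)\le r\Big[\frac xh+\beta(x)\Big],\qquad
\beta(x)=\frac2\pi\big[\arctan(\sinh x)+(1-\sech x)\tanh x\big]<2.
\end{equation}
\end{lemma}

\begin{proof}
Assume that $\Lambda$ is diagonal with $\lambda_i=\lambda(t_i)$, $t_i\in[0,\pi]$. Write $\Lambda H+H\Lambda=EE^{\HH}$ with $E\in\bbC^{k\times r}$, and
let $v_i^{\HH}$ be the $i$th row of $E$ divided by $w(t_i)$. By \eqref{eq:kernel}, $H_{ij}=v_i^{\HH}v_j\,\Gamma(t_i,t_j)$. That is,
\begin{equation}\label{eq:Hsum}
H=\sum_{m\ge0}g_mV_mV_m^{\HH},
\end{equation}
where $V_m\in\bbC^{k\times r}$ has the rows $\chi_m(t_i)v_i^{\HH}$.

We first prove that
\begin{equation}\label{eq:trH}
\tr(H)\le r\Big(1+\frac\pi{2h}\Big).
\end{equation}
If $(b_m)$ is a real sequence with $\sum_mb_m^2=1$, then $V=\sum_mb_m\sqrt{g_m}\,V_m$ satisfies $VV^{\HH}\preceq H\preceq I$ by
the Cauchy--Schwarz inequality. As $V$ has $r$ columns, $\|V\|_{\F}^2\le r$. We apply this to the sequence $(1,0,0,\ldots)$, and to
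$b_m=\sqrt{g_m}\,\chi_m(t')/\sqrt{\Gamma(t',t')}$ for $t'=0$ and $t'=\pi$. In the last two cases, $V$ has the rows
$\Gamma(t_i,t')v_i^{\HH}/\sqrt{\Gamma(t',t')}$. Put $d_i=\dn(Kt_i/\pi)$ and $s_i=\sn(Kt_i/\pi)$, so that $d_i^2=1-\rho^2s_i^2$. By \eqref{eq:kernel},
$$
\Gamma(t_i,0)=\frac{2K}\pi d_i,\qquad\Gamma(t_i,\pi)=\frac{2K}\pi\frac{\rho'}{d_i},\qquad\Gamma(0,0)=\Gamma(\pi,\pi)=\frac{2K}\pi.
$$
The three choices therefore give
\begin{equation}\label{eq:three}
\sum_i\|v_i\|_2^2\le r,\qquad\frac{2K}\pi\sum_id_i^2\|v_i\|_2^2\le r,\qquad\frac{2K}\pi\sum_i\frac{\rho'^2}{d_i^2}\|v_i\|_2^2\le r.
\end{equation}
On the other hand, $1-\rho^2s_i^4\ge d_i^2$ and $\rho^2s_i^4\le1-d_i^2$, so
$$
\frac\pi K\Gamma(t_i,t_i)=\frac{2d_i^2}{1-\rho^2s_i^4}=1+\frac{d_i^4+\rho^2\rho'^2s_i^4}{1-\rho^2s_i^4}
\le\rho^2+d_i^2+\frac{\rho'^2}{d_i^2}.
$$
Together with \eqref{eq:three}, this yields $\tr(H)=\sum_i\|v_i\|_2^2\,\Gamma(t_i,t_i)\le r(1+\rho^2K/\pi)$. The integral defining $K'$ shows that $K'\le\pi/(2\rho)$.
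Hence $\rho^2K/\pi\le K/(2K')=\pi/(2h)$, and \eqref{eq:trH} is proved.

Next let $f(z)=\arctan(z\sinh x)$ and $\psi(z)=f(z)-zf'(z)$. On $[0,\infty)$, $f$ is nonnegative and concave with $f(0)=0$, and $\psi$ is increasing with $\psi(0)=0$.
Rotfel'd's inequality \cite[Theorem~IV.2.14]{bhat:1997} says that $\tr f(A_1+A_2)\le\tr f(A_1)+\tr f(A_2)$ for such $f$ and
$A_1,A_2\succeq0$. By continuity it applies to the series \eqref{eq:Hsum}. Using also the tangent line bound
$f(z)\le\psi(g_m)+f'(g_m)z$, we get
\begin{equation}\label{eq:tangent}
\tr f(H)\le\sum_{m\ge0}\tr f(g_mV_m^{\HH}V_m)\le r\sum_{m\ge0}\psi(g_m)+\sum_{m\ge0}a_m\|V_m\|_{\F}^2,
\end{equation}
where $a_m=g_mf'(g_m)$. By monotonicity, \eqref{eq:int}, and \eqref{eq:split},
\begin{equation}\label{eq:psi}
\sum_{m\ge0}\psi(g_m)\le\psi(1)+\frac1h\int_0^\infty\psi(\sech y)\,dy=\psi(1)+\frac\pi{2h}(x-\tanh x).
\end{equation}

It remains to estimate the last sum in \eqref{eq:tangent}. Poisson's summation formula gives, for real $y$ and $t$,
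$$
\sum_{m\in\bbZ}\sech(mh+y)e^{\iota mt}=\frac\pi h\sum_{j\in\bbZ}e^{-\iota y(t+2\pi j)/h}\sech\frac{\pi(t+2\pi j)}{2h}.
$$
The modulus of this sum is thus at most its value at $y=0$, which is $G(t)$. By \eqref{eq:split},
$a_m=\frac12\tanh x\,[\sech(mh-x)+\sech(mh+x)]$. Hence $A(t)=\sum_{m\in\bbZ}a_me^{\iota mt}$ satisfies $|A(t)|\le G(t)\tanh x$, and
$$
\sum_{m\ge0}a_m\chi_m(t)^2=\frac{A(0)+A(2t)}2\le\Gamma(t,t)\tanh x.
$$
Setting $t=t_i$, multiplying by $\|v_i\|_2^2$, and summing over $i$, we obtain $\sum_ma_m\|V_m\|_{\F}^2\le\tr(H)\tanh x$.
Now \eqref{eq:trH}, \eqref{eq:tangent}, and \eqref{eq:psi} give
$$
\tr f(H)\le r\Big[\frac{\pi x}{2h}+\psi(1)+\tanh x\Big].
$$
Since $\psi(1)=\arctan(\sinh x)-\sech x\tanh x$, this is \eqref{eq:Phi}.
\end{proof}

The same expansion produces nearly extremal examples.

\begin{lemma}\label{lm:example}
For each $k$ there are real $\Lambda,N$ of order $k$ such that $\kappa(\Lambda)\le\kappa$, $N$ is admissible for $\Lambda$, $\rank(T(N))=1$, and
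$$
z_{m+1}\ge g_m/\tau_k\quad\mbox{for $0\le m<k$},\qquad\mbox{where}\quad\tau_k=1+2\sum_{m\ge k}g_m.
$$
\end{lemma}

\begin{proof}
Let $t_i=(2i-1)\pi/(2k)$, $\Lambda=\diag(\lambda(t_1),\ldots,\lambda(t_k))$, and $H=[\Gamma(t_i,t_j)]/(k\tau_k)$.
By \eqref{eq:kernel}, $\Lambda H+H\Lambda$ is positive semidefinite of rank one. We have $\tau_kH=\sum_{m\ge0}g_mq_mq_m^{\T}$, where
$q_m=k^{-1/2}[\chi_m(t_i)]_{i=1}^k$. The vectors $q_0,\ldots,q_{k-1}$ form the orthonormal basis of the discrete cosine transform, and
$\|q_m\|_2^2\le2$ for all $m$. Hence $0\preceq H\preceq I$ and $z_{m+1}\ge g_m/\tau_k$. Define $N$ by \eqref{eq:cayley}.
\end{proof}

\begin{theorem}\label{thm:sech}
Let $r\ge1$ be an integer and $h=h(\kappa)$.
\begin{enumerate}[{\rm (a)}]
\item Let $B\in\bbC^{n\times k}$ have rank $k$ and $\kappa(B)\le\kappa$. Let $P\in\STM{k}{n}$ satisfy $P^{\HH}B\succeq0$, and suppose that at most $r$ of the
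      angles $\theta_i$ are nonzero. Then
      \begin{equation}\label{eq:sech}
      \sigma_i(P-P_*)\le2\sech\Big(\Big(\frac ir-3\Big)h\Big)\quad\mbox{for $3r\le i\le k$}.
      \end{equation}
\item For every $J\ge1$ there are dimensions $n$, $k$ and real $B$, $P$ satisfying the assumptions of item {\rm (a)} such that
      $$
      \sigma_{jr}(P-P_*)\ge2\sech(jh)\quad\mbox{for $1\le j\le J$}.
      $$
\end{enumerate}
\end{theorem}

\begin{proof}
For $i=3r$, \eqref{eq:sech} is just $\sigma_i(P-P_*)\le2$. For $i>3r$, let $x=(i/r-3)h$ and $N=P^{\HH}P_*$. Lemmas~\ref{lm:count} and \ref{lm:Phi} give
$\nu(x)\le\Phi(x)+r<r(x/h+3)=i$. Hence $\sigma_i(P-P_*)<2\sech x$.

For item (b), first let $r=1$ and use the examples of Lemma~\ref{lm:example}. Since $\tau_k\to1$, monotonicity and \eqref{eq:int} give
$$
\liminf_{k\to\infty}\Phi(x)\ge\frac2\pi\sum_{m\ge0}\arctan(g_m\sinh x)>\frac xh.
$$
For large $k$ we therefore have $\Phi(jh)>j$ for $1\le j\le J$. By Lemma~\ref{lm:count}, $\nu(jh)>j-1$, which means that
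$\sigma_j(\Delta(N))\ge2\sech(jh)$. For general $r$, take the direct sum of $r$ copies. Lemma~\ref{lm:reduce}(b) then supplies $B$ and $P$.
\end{proof}

\section{Frobenius Norm}\label{sec:frob}
For the Frobenius norm, we can work with $\Phi$ directly, and convexity allows us to replace the number of nonzero angles by $\|\sin\Theta\|_{\F}^2$ at no cost.

\begin{theorem}\label{thm:frob}
For every $\kappa>1$,
\begin{equation}\label{eq:frob}
\frac4{h(\kappa)}+1\le\gamma_2(\kappa)^2\le\frac4{h(\kappa)}+1+\frac{16}{3\pi}.
\end{equation}
In particular, $1\le\gamma_2(\kappa)^2-\frac4{\pi^2}\ln\kappa\le3.26$.
\end{theorem}

\begin{proof}
Let $N$ be admissible for $\Lambda$, with $\kappa(\Lambda)\le\kappa$. By \eqref{eq:cayley},
\begin{equation}\label{eq:frob-z}
\|\Delta(N)\|_{\F}^2=2\tr(I-N)=4\sum_{i=1}^k\frac{z_i}{1+z_i}.
\end{equation}
Consider the probability measure $d\varpi=2\sech^2x\tanh x\,dx$ on $(0,\infty)$. Integration by parts and the substitution $y=\sinh x$ give
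$$
\int\frac2\pi\arctan(z\sinh x)\,d\varpi=\frac2\pi\int_0^\infty\frac{z\,dy}{(1+z^2y^2)(1+y^2)}=\frac z{1+z}.
$$
Also $\int x\,d\varpi=1$ and
$$
\int\beta\,d\varpi=\frac12+\frac2\pi\int_0^12t^2\big(1-\sqrt{1-t^2}\big)\,dt=\frac14+\frac4{3\pi}.
$$
Denote the right-hand side of \eqref{eq:frob} by $c$. Integrating \eqref{eq:Phi} against $\varpi$ shows that
\begin{equation}\label{eq:frob-r}
\|\Delta(N)\|_{\F}^2\le c\cdot\rank(T(N)).
\end{equation}

Now fix $\Lambda$. Since $N\Lambda\succeq0$, the matrix $T=T(N)$ determines $N$ through $N\Lambda=[\Lambda(I-T)\Lambda]^{1/2}$. Conversely, this
formula defines an admissible $N$ with $T(N)=T$ for each $0\preceq T\preceq I$. The function
$$
e(T):=\|\Delta(N)\|_{\F}^2=2k-2\tr\big(\Lambda^{-1/2}[\Lambda(I-T)\Lambda]^{1/2}\Lambda^{-1/2}\big)
$$
is convex, because the square root is operator concave \cite[chapter~V]{bhat:1997}. Let $s_1\ge\cdots\ge s_k$ be the eigenvalues of $T$, and put
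$s_0=1$ and $s_{k+1}=0$. Then $T$ is the convex combination $\sum_{j=0}^k(s_j-s_{j+1})\Pi_j$, where $\Pi_j$ is the orthogonal projector onto
the span of the first $j$ vectors of an orthonormal eigenbasis. By \eqref{eq:frob-r},
$$
e(T)\le\sum_{j=0}^k(s_j-s_{j+1})\,cj=c\tr(T)=c\|\sin\Theta\|_{\F}^2.
$$
This is the upper bound in \eqref{eq:frob}.

The examples of Lemma~\ref{lm:example} have $0<\|\sin\Theta\|_{\F}\le1$. Letting $k\to\infty$ in \eqref{eq:frob-z}, we get
$$
\gamma_2(\kappa)^2\ge4\sum_{m\ge0}\frac{g_m}{1+g_m}=1+\sum_{m\in\bbZ}\sech^2\frac{mh}2
\ge1+\frac1h\int_{-\infty}^\infty\sech^2\frac y2\,dy=1+\frac4h.
$$
The second inequality follows from Poisson's formula, since $\sech^2$ has a positive Fourier transform. The last claim of the theorem follows from
\eqref{eq:h} and $1+16/(3\pi)+4\ln(4)/\pi^2<3.26$.
\end{proof}

\section{Other Unitarily Invariant Norms}\label{sec:ui}
For the other norms we separate the angles close to $\pi/2$, which Theorem~\ref{thm:sech} handles, from the remaining ones.
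For the latter we use the next lemma, whose proof combines the usual equation for the derivative of a polar factor with a Fourier
integral for the Hadamard multiplier of \cite{davi:1988,math:1993}. Let
$$
L(y)=\frac2\pi\Big[1+\ln\Big(1+\frac2\pi\ln y\Big)\Big],\qquad\omega=\max_{y>0}\frac{\sin^2y}y=0.7246\ldots.
$$

\begin{lemma}\label{lm:small}
Let $\Lambda\succ0$ with $\kappa(\Lambda)\le\kappa$, and let $\delta I\preceq C\preceq I$ with $0<\delta<1$. Then the unitary polar factor $U$ of $C\Lambda$ satisfies
$$
\|U-I\|_{\UI}\le L(\kappa/\delta)\|\ln C\|_{\UI},\qquad\|U-I\|_2^2\le\omega L(\kappa/\delta)\ln(1/\delta).
$$
\end{lemma}

\begin{proof}
For $0\le s\le1$, let $C^s\Lambda=U_sM_s$ be the polar decomposition. Both factors are smooth in $s$, $U_0=I$, $U_1=U$, and
$\ln\kappa(M_s)\le\ell:=\ln(\kappa/\delta)$. Put $M=M_s$, $\Omega=U_s^{\HH}\dot U_s=-\Omega^{\HH}$, and $X=U_s^{\HH}(\ln C)U_s$. Differentiation gives
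$\Omega M+\dot M=XM$. Subtracting the conjugate transpose, we get
\begin{equation}\label{eq:Omega}
\Omega M+M\Omega=XM-MX.
\end{equation}
In a basis in which $M=\diag(e^{y_1},\ldots,e^{y_k})$, this says that $\Omega_{ij}=X_{ij}\tanh((y_j-y_i)/2)$. The formula
$\tanh(y/2)=2\int_0^\infty\sin(yt)/\sinh(\pi t)\,dt$ then gives
$$
\Omega=-\iota\int_0^\infty\frac{M^{-\iota t}XM^{\iota t}-M^{\iota t}XM^{-\iota t}}{\sinh(\pi t)}\,dt.
$$
Subtracting a multiple of $I$ from $\ln M$ shows that $\|X\ln M-(\ln M)X\|_{\UI}\le\ell\|X\|_{\UI}$. So the numerator has norm at most
$2\min\{1,\ell t\}\|X\|_{\UI}$. Also
$$
2\int_0^\infty\frac{\min\{1,\ell t\}}{\sinh(\pi t)}\,dt\le\frac2\pi+\frac2\pi\ln\coth\frac\pi{2\ell}\le L(\kappa/\delta)=:L,
$$
where we used $\coth y\le1+1/y$. Thus $\|\dot U_s\|_{\UI}\le L\|X\|_{\UI}=L\|\ln C\|_{\UI}$, and integration over $s$ gives the first inequality.

Equation \eqref{eq:Omega} is unchanged if we add $\frac12\ln(1/\delta)I$ to $X$. Therefore $\|\dot U_s\|_2\le2y$ with $y=\frac14L\ln(1/\delta)$.
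For a unit vector $v$, the curve $U_sv$ lies on the unit sphere and has length at most $2y$. Hence
$\|Uv-v\|_2^2\le4\sin^2(\min\{y,\pi/2\})\le4\omega y$.
\end{proof}

\begin{theorem}\label{thm:ui}
As $\kappa\to\infty$, the following hold with absolute implied constants.
\begin{enumerate}[{\rm (a)}]
\item For $1\le p<\infty$,
      $$
      \gamma_p(\kappa)=(c_p\ln\kappa)^{1/p}+O\big((\ln\ln\kappa)^2\big),\qquad c_p=\frac{2^p}{\pi^2}\int_0^\infty\sech^py\,dy.
      $$
      In particular, $c_1=1/\pi$ and $c_2=4/\pi^2$.
\item If $B$ has rank $k$, $\kappa(B)\le\kappa$, and $P$ is aligned with $B$, then for every unitarily invariant norm
      $$
      \|P-P_*\|_{\UI}\le\Big[\frac1\pi\ln\kappa+O\big((\ln\ln\kappa)^2\big)\Big]\|\sin\Theta\|_{\UI}.
      $$
\item For the spectral norm,
      $$
      \gamma_\infty(\kappa)=\sqrt{\frac\omega\pi\ln\ln\kappa}+O(1).
      $$
\end{enumerate}
\end{theorem}

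\begin{proof}
Let $N$ be admissible for $\Lambda$, with $\kappa(\Lambda)\le\kappa$. Since $\Delta(N)^2=(I-N)^{\HH}(I-N)+T(N)$, the matrix $\Delta(N)$ has the same
singular values as $I-N$ stacked on $T(N)^{1/2}$. Hence
\begin{equation}\label{eq:I-N}
\|I-N\|_{\UI}\le\|\Delta(N)\|_{\UI}\le\|I-N\|_{\UI}+\|\sin\Theta\|_{\UI}.
\end{equation}

Write $N=WC$ with $W$ unitary and $C\succeq0$. The eigenvalues of $C$ are $\cos\theta_i$. Fix $0<\delta<1$, and let $r$ be the number of these
eigenvalues that are below $\delta$. Let $C_2$ be obtained from $C$ by replacing those $r$ eigenvalues by $1$, and $C_1$ by replacing all the others by $1$.
Then $C=C_1C_2$. Let $C_2\Lambda=U\Lambda_1$ be the polar decomposition, and set $N_1=WC_1U$. We have $N_1\Lambda_1=N\Lambda\succeq0$. So
$N_1$ is admissible for $\Lambda_1$, with $\kappa(\Lambda_1)\le\kappa/\delta$ and $\rank(T(N_1))=r$. Moreover,
$$
I-N=(I-N_1)+N_1(I-U^{\HH})+N_1U^{\HH}(I-C_2).
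$$
By \eqref{eq:I-N} and $1-\cos\theta\le\sin\theta$,
\begin{equation}\label{eq:splitting}
\|\Delta(N)\|_{\UI}\le\|\Delta(N_1)\|_{\UI}+\|U-I\|_{\UI}+2\|\sin\Theta\|_{\UI}.
\end{equation}
If $r=0$, then $N_1=I$ and $\Delta(N_1)=0$.

For the upper bounds in items (a) and (b), take $\delta=1/\ln\kappa$. For $\cos\theta\ge\delta$, convexity in the variable $\sin^2\theta$ gives
$-\ln\cos\theta\le\ln(1/\delta)\sin^2\theta/(1-\delta^2)$. So, by Lemma~\ref{lm:small},
\begin{equation}\label{eq:U}
\|U-I\|_{\UI}\le\frac{L(\kappa/\delta)\ln(1/\delta)}{1-\delta^2}\|\sin\Theta\|_{\UI}=O\big((\ln\ln\kappa)^2\big)\|\sin\Theta\|_{\UI}.
\end{equation}
We apply Theorem~\ref{thm:sech}(a) to $N_1$, as Lemma~\ref{lm:reduce}(b) allows. Bounding the first $3r$ singular values by $2$ and the sum over the others by an integral,
and using \eqref{eq:h}, we get
$$
\|\Delta(N_1)\|_{(p)}^p\le r\,b_p^p,\qquad b_p=\big[3\cdot2^p+c_p\ln(4\kappa/\delta)\big]^{1/p}.
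$$
Since $c_p\le2^p$, we have $b_p=(c_p\ln\kappa)^{1/p}+O(\ln\ln\kappa)$. Since $\sin\theta_i>\sqrt{1-\delta^2}$ for $i\le r$,
$$
\|\Delta(N_1)\|_{(p)}\le\frac{b_p}{\sqrt{1-\delta^2}}\|\sin\Theta\|_{(p)}.
$$
With \eqref{eq:splitting} and \eqref{eq:U}, this proves the upper bound in item (a). Furthermore, the singular values of $\Delta(N_1)$ are at most
$2\le b_1$, and their sum is at most $rb_1$. They are therefore weakly majorized by $(b_1,\ldots,b_1,0,\ldots,0)$ with $r$ nonzero entries.
By Fan's dominance theorem, $\|\Delta(N_1)\|_{\UI}\le b_1(1-\delta^2)^{-1/2}\|\sin\Theta\|_{\UI}$, and item (b) follows.

For the lower bound in item (a), use Theorem~\ref{thm:sech}(b) with $r=1$ and let $J\to\infty$. Since $\|\sin\Theta\|_{(p)}\le1$ in those examples,
$$
\gamma_p(\kappa)^p\ge\sum_{j\ge1}[2\sech(jh)]^p\ge\frac{2^p}h\int_0^\infty\sech^py\,dy-2^p\ge c_p\ln\kappa-2^p.
$$
Hence $\gamma_p(\kappa)\ge(c_p\ln\kappa)^{1/p}-2$.

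We turn to item (c). Let $b=\sqrt{\omega L(2\kappa)/2}=\sqrt{(\omega/\pi)\ln\ln\kappa}+o(1)$. If $\sin\theta_1\ge2/b$, then
$\|\Delta(N)\|_2\le2\le b\sin\theta_1$. Suppose that $0<\sin\theta_1<2/b$, and that $\kappa$ is so large that this forces $\cos\theta_1\ge1/2$.
Take $\delta=\cos\theta_1$ in \eqref{eq:splitting}, so that $r=0$. Since $\ln(1/\delta)\le\frac12\tan^2\theta_1$, Lemma~\ref{lm:small} gives
$\|U-I\|_2\le b\tan\theta_1$. Thus
$$
\|\Delta(N)\|_2\le\Big[\frac b{\sqrt{1-4/b^2}}+2\Big]\sin\theta_1,
$$
which proves the upper bound.

For the lower bound, let $k=1+\lfloor\ln\kappa\rfloor$ and $\Lambda=\diag(\lambda_1,\ldots,\lambda_k)$ with $\lambda_i=e^{i-1}$. Define the Hermitian matrix $R$ by
$R_{ii}=1/2$ and $R_{ij}=\iota/[2\pi(i-j)]$ for $i\ne j$. Hilbert's inequality says that the matrix with off-diagonal entries $1/(i-j)$ and zero diagonal
has spectral norm at most $\pi$. Hence $0\preceq R\preceq I$. Let
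$$
Z=\Big[\frac{2\lambda_iR_{ij}}{\lambda_i+\lambda_j}\Big]=R+\iota Y,\qquad
Y_{ii}=0,\quad Y_{ij}=\frac{\tanh((i-j)/2)}{2\pi(i-j)}\quad(i\ne j).
$$
The matrix $Y$ is real symmetric. Its Rayleigh quotient at the vector of all ones shows that
$$
\|Y\|_2\ge\frac1\pi\sum_{d=1}^{k-1}\Big(1-\frac dk\Big)\frac{\tanh(d/2)}d=\frac1\pi\ln\ln\kappa-O(1).
$$
For $s>0$, let $N=e^{-sZ}$. Because $Z\Lambda$ is Hermitian, so is $S=\Lambda^{-1/2}Z\Lambda^{1/2}$, and
$N\Lambda=\Lambda^{1/2}e^{-sS}\Lambda^{1/2}\succ0$. Because $0\preceq Z+Z^{\HH}=2R\preceq2I$, differentiating $\|e^{-sZ}v\|_2^2$ shows that the singular values of $N$ lie in
$[e^{-s},1]$. So $N$ is admissible and $\sin^2\theta_1\le2s$. Duhamel's formula gives $\|N-e^{-\iota sY}\|_2\le s\|R\|_2\le s$. By \eqref{eq:I-N},
$$
\|\Delta(N)\|_2\ge\|I-e^{-\iota sY}\|_2-s\ge2\sin(s\|Y\|_2/2)-s.
$$
Let $y_0\in(0,\pi/2)$ be the maximizer in the definition of $\omega$, and take $s=2y_0/\|Y\|_2$, which tends to $0$. For large $\kappa$ we have $N\ne I$, hence $\theta_1>0$, and
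$$
\gamma_\infty(\kappa)\ge\frac{2\sin y_0-s}{\sqrt{2s}}=\sqrt{\omega\|Y\|_2}-\sqrt{s/2}\ge\sqrt{\frac\omega\pi\ln\ln\kappa}-o(1).
$$
This completes the proof.
\end{proof}

The numbers $\gamma_p(\kappa)$ also compare trace maximization with best approximation from a trial subspace of any dimension that is at least $k$.

\begin{corollary}\label{cor:trial}
Let $B\in\bbC^{n\times k}$ have rank $k$ and $\kappa(B)\le\kappa$, and let $\cX$ be a subspace of $\bbC^n$ with $\dim\cX\ge k$. Let $P$ maximize
$\Re(\tr(P^{\HH}B))$ over all $P\in\STM{k}{n}$ with $\cR(P)\subseteq\cX$. Then, for $1\le p\le\infty$,
\begin{equation}\label{eq:quasi}
\|P-P_*\|_{(p)}\le\gamma_p(\kappa)\min_{Y\in\bbC^{n\times k},\ \cR(Y)\subseteq\cX}\|Y-P_*\|_{(p)},
\end{equation}
and no smaller constant works in all dimensions. Moreover, \eqref{eq:sech} holds for every integer $r\ge\max\{1,n-\dim\cX\}$.
\end{corollary}

\begin{proof}
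Let $X$ be an orthonormal basis matrix of $\cX$, let $\Pi=XX^{\HH}$, and write $P=XW$. By \cite[Lemma~4.2]{li:2026}, $W$ maximizes
$\Re(\tr(W^{\HH}X^{\HH}B))$ if and only if $X^{\HH}B=WM$ with $M\succeq0$. Then $P^{\HH}B=M$, so $P$ is aligned with $B$. Also
$\Pi B=PM=PP^{\HH}B$, and hence $(I-\Pi)P_*=(I-PP^{\HH})P_*$. The singular values of this matrix are the $\sin\theta_i$, and its rank is at most $n-\dim\cX$.
Its norm is the minimum in \eqref{eq:quasi}, because it equals $(I-\Pi)(P_*-Y)$ whenever $\cR(Y)\subseteq\cX$. If $\Theta=0$, then $P=P_*$. Otherwise \eqref{eq:quasi} follows from \eqref{eq:gamma}.
The constant is optimal because every aligned $P$ is a maximizer for $\cX=\cR(P)$.
\end{proof}

For example, let $\cX$ be a coordinate subspace, and suppose that the rows of $B$ retained by $\cX$ still have rank $k$.
Then $P$ is the polar factor of $B$ with the other rows set to zero. By Theorem~\ref{thm:frob}, $\|P-P_*\|_{\F}^2$ is at most
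$\frac4{\pi^2}\ln\kappa+3.26$ times the total leverage score of the deleted rows, that is, the sum of the squared norms of the corresponding rows of $P_*$.
This holds however ill conditioned the retained rows are.

\section{Concluding Remarks}\label{sec:conclu}
We have determined how far the trace maximizing basis of a subspace can be from the orthonormal polar factor of a matrix of full column rank, relative to
the canonical angles. The square of the best dimension-free constant for the Frobenius norm is located in an interval of length $16/(3\pi)$ for every $\kappa>1$. For the other
Schatten norms, we have found the leading term as $\kappa\to\infty$. In each case the growth in $\kappa$ is at most logarithmic, whereas it is linear in \eqref{eq:TL}.

We have not found the exact value of $\gamma_p(\kappa)$ for a fixed $\kappa>1$, and our lower bounds allow the dimension to grow. Also, one of our two subspaces is always $\cR(B)$.
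The theorem of Teng and Li \cite{teli:2023} compares aligned bases of two arbitrary subspaces and allows $B$ to be rank deficient, and we make no claim about
the best constants in that generality.

\end{document}
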